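# The zigzag process on a random field converges to a Langevin stochastic PDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We run the zigzag process, with canonical switching rates and no refreshment, on a posterior distribution whose prior is an intrinsic Gaussian Markov random field. We prove that, as the mesh is refined, the process converges to the reversible Langevin stochastic PDE of the posterior. The result holds in every space dimension and does not require log-concavity. The persistence of the velocities survives only in one constant, which is finite, positive and given by two dual variational formulas. The main obstacle is that the switching rates vanish on hyperplanes, so that the usual bound on this constant is infinite.

## 1. Introduction

### 1.1 Motivation

The zigzag process [3] is a nonreversible sampler that moves in straight lines. Bierkens, Roberts and Zitt [6] proved that it is ergodic even with the smallest possible switching rates. One reason to want that theorem is the hope that a sampler with persistent velocities and no added noise crosses a strongly correlated target faster than a diffusion does. Simulations of the related event-chain algorithm on lattice models encourage this hope [18].

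The natural test is a random field on a fine grid, where the dimension and the condition number grow together. We determine the large scale behaviour of the canonical zigzag process in this setting, and find that it is exactly that of a reversible diffusion.

The known $L^2$ convergence rates in high dimension [1, 9, 15] require refreshment. Lu and Luo [14] obtain a diffusive lower bound, up to a logarithm, for a two-dimensional Gaussian. Bierkens, Kamatani and Roberts prove two kinds of scaling limits. In [4] the dimension grows but the coordinates are independent. In [5], the work closest to ours, the dimension is fixed, the target is a Gaussian with two scales, and the slow coordinates converge to an Ornstein–Uhlenbeck process. See [2] for a recent survey.

Infinite-dimensional limits are classical for reversible dynamics [7, 11, 17]. We know of no published one for the zigzag process on a random field.

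### 1.2 Preliminaries

For a $C^1$ potential $U$ on $\mathbb R^d$, the *canonical zigzag process* $Z_t=(X_t,\Theta_t)$ takes values in $\mathbb R^d\times\{-1,1\}^d$. Its position satisfies $\dot X=\Theta$, and $\Theta_j$ changes sign at rate $(\Theta_j\partial_jU(X))_+$. It preserves the product of $e^{-U}dx$ and the uniform law on velocities.

Fix integers $n,\alpha\ge1$. Let $H$ be a real, symmetric, translation invariant matrix of finite range on $\mathbb Z^n$. We assume that its symbol $\hat H(p)=\sum_jH_{0j}e^{ip\cdot j}$ satisfies
$$\hat H(p)>0\ \text{ on }[-\pi,\pi]^n\setminus\{0\},\qquad \hat H(p)\sim|p|^{2\alpha}\ \text{ as }p\to0 .$$
In particular the rows of $H$ sum to zero. Put $\sigma^2=H_{00}$. The main examples are the powers of minus the lattice Laplacian. The case $\alpha=1$ is the free field, and $\alpha=2$ is the thin plate prior.

For odd $N$, let $H$ act on $\Lambda_N=(\mathbb Z/N\mathbb Z)^n$, so that $d=N^n$. For $x\in\mathbb R^{\Lambda_N}$, let $I_Nx$ be the trigonometric polynomial on $\mathbb T=\mathbb R^n/\mathbb Z^n$, with frequencies $|k|_\infty<N/2$, that equals $x_j$ at $j/N$. The rescaled field and the potential are
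$$h^N(x)=N^{n/2-\alpha}I_Nx,\qquad U_N(x)=\tfrac12\,x\cdot Hx+\Psi(h^N(x)).$$
Write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\mathbb T)$. Then $x\cdot Hx=\langle h^N,\mathcal A_Nh^N\rangle$, where $\mathcal A_N$ is the Fourier multiplier $N^{2\alpha}\hat H(2\pi k/N)$. It converges to $(-\Delta)^\alpha$ on each mode.

The function $\Psi$ plays the role of a negative log-likelihood. Fix $s_0\ge0$ with $s_0>n/2-\alpha$, and let $\mathbb H$ be the Sobolev space of order $-s_0$ on $\mathbb T$.

**Condition 1.** The function $\Psi$ is $C^1$ on $\mathbb H$, and its $L^2$ gradient $\nabla\Psi$ is Lipschitz from $\mathbb H$ to $L^2(\mathbb T)$. For some $c,C>0$ and some smooth $\varphi_0$ with nonzero integral,
$$\|\nabla\Psi(h)\|_\infty\le C(1+\|h\|_{\mathbb H}),\qquad \Psi(h)\ge c|\langle h,\varphi_0\rangle|-C .$$

This covers finitely many smooth local averages of the field observed with Gaussian noise. When $\alpha>n/2$ it also covers $\Psi(h)=\int_{\mathbb T}v(h)$, where $v'$ is bounded and Lipschitz and $v$ grows linearly at infinity. Such a $v$ may have several wells.

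We write $\mu_N$ for the invariant probability measure of the zigzag process for $U_N$.

### 1.3 Why a diffusive limit is not obvious

In this subsection we ignore $\Psi$ and write $y=Hx$ for the gradient.

**Example 1 (Ridges).** A region in which $y=0$ and all velocities are $+1$ rises at unit speed, without any switch, until it is disturbed from its boundary. This is the ridge of [6, Example 3], present here at every scale. The theorem of [5] excludes such diagonal slow directions. In dimension two, its diffusion coefficient blows up as the slow direction approaches the diagonal.

**Example 2 (A divergent formula).** With the positions frozen, $\theta_j$ relaxes at rate $|y_j|$. This suggests the diffusion coefficient $\mathbb E|y_0|^{-1}$, which is infinite. The same divergence violates the $H_{-1}$ condition under which central limit theorems are usually proved [12]. A proof must therefore use the motion of $y_j$ across zero. But its speed $(H\theta)_j$ can vanish, since $H$ is not strictly diagonally dominant.

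**Example 3 (No sector condition).** The symmetric part of the generator vanishes on all functions of the position. It therefore cannot dominate the antisymmetric part, as the sector conditions in [12] require.

### 1.4 Main results

**Theorem 1 (Scaling limit).** *There is a constant $\nu$, depending only on $H$, with*
$$\sqrt{\pi/2}\;\sigma^{-1}\le\nu<\infty,$$
*for which the following holds. Assume Condition 1. Start the canonical zigzag process for $U_N$ from a law whose density with respect to $\mu_N$ is bounded uniformly in $N$, and set*
$$h^N_t=h^N(X_{N^{2\alpha}t}).$$
*If $h^N_0$ converges in law in $\mathbb H$ to $h_0$, then $h^N$ converges in law to the solution of*
$$dh_t=-\nu\big[(-\Delta)^\alpha h_t+\nabla\Psi(h_t)\big]\,dt+\sqrt{2\nu}\,dW_t, \tag{1}$$
*where $W$ is a cylindrical Wiener process on $L^2(\mathbb T)$ independent of $h_0$. For each $t_0$, the convergence holds in $L^2([0,t_0];\mathbb H)$, jointly with that of the Fourier coefficients in $C[0,t_0]$.*

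The hypotheses hold in particular for the stationary process. For the free field, (1) is a stochastic heat equation with drift. We call $\nu$ the *mobility*. Theorem 2 below gives the variational formulas for it.

**Corollary 1 (No acceleration).** *There is $c>0$ such that, for large $N$, the total variation mixing time of the process is at least $cN^{2\alpha}$.*

For comparison, on a Gaussian posterior of this form, randomized Hamiltonian Monte Carlo with tuned refreshment relaxes in time $O(N^\alpha)$ [15].

**Remark 1.** A Gibbs update of site $j$ for the prior has mean step $-y_j/\sigma^2$ and stationary mean square step $2/\sigma^2$. One update per site per unit time thus corresponds to mobility $\sigma^{-2}$. The zigzag process switches each site at asymptotic frequency $\sigma/\sqrt{2\pi}$. On this scale one switch is worth $\sqrt{2\pi}\,\sigma\nu$ Gibbs updates, a number that is at least $\pi$ and does not grow with $N$.

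**Remark 2.** The proof uses both the Gaussian prior and the warm start. We make no claim about anharmonic interactions at the lattice scale, or about starting points far from equilibrium.

### 1.5 Strategy

We follow the plan of Varadhan's nongradient method [20], in the form of a fluctuation–dissipation equation [13]. The aim is to write $\theta_0+\nu y_0$ as the generator applied to a local function, plus an error with small time averages. Two steps are specific to the zigzag process.

The first, in Section 2, is an explicit corrector showing that a thin slab around $\{y_0=0\}$ carries almost no current. It is a quantitative counterpart of the flippability arguments of [6].

The second, in Section 3, replaces the sector condition. The antisymmetric part of the generator preserves the sum of the Hermite degree in $y$ and the degree in $\theta$. The same conservation law is familiar from the Tavis–Cummings model of quantum optics [19]. Together with a commutator argument in the spirit of [8], it gives an energy identity that determines $\nu$.

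Section 4 contains the probabilistic arguments and the proofs of the main results.

## 2. Correctors

### 2.1 The generator on the infinite lattice

In Sections 2 and 3, $(y_j)_{j\in\mathbb Z^n}$ is a centred Gaussian field with covariance $H$, and the $\theta_j$ are fair signs, independent of each other and of $y$. We write $\mathbb E$ for expectation and $\|\cdot\|$ for the $L^2$ norm. The field is finitely dependent, and every finite family of the $y_j$ is nondegenerate.

A function is *local* if it depends on finitely many coordinates. It then has an expansion $V=\sum_BV_B(y)\theta_B$, with $\theta_B=\prod_{j\in B}\theta_j$. Let $\mathcal C$ be the space of smooth local functions that are polynomially bounded together with all their derivatives. Let $\tau_i$ be the shift, so that $\tau_iy_j=y_{i+j}$ and $\tau_i\theta_j=\theta_{i+j}$.

Define
$$\partial_i=\sum_jH_{ij}\frac{\partial}{\partial y_j},\qquad \partial_i^*=y_i-\partial_i .$$
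If $F=F^0+\theta_iF^1$, with $F^0,F^1$ independent of $\theta_i$, define $D_iF=F^1$ and $D_i^*F=\theta_iF^0$. The starred operators are the $L^2$ adjoints of the unstarred ones. We have
$$[\partial_i,\partial_j^*]=H_{ij},\qquad[\partial_i^*,\partial_j^*]=0,\qquad D_i+D_i^*=\theta_i .$$
We write $\bar F$ for the formal sum $\sum_j\tau_jF$. For local $F$, both $D_0\bar F$ and $\partial_0\bar F$ are finite sums.

Flipping $\theta_i$ changes $F$ by $-2\theta_iD_iF$, and $2\theta_i(\theta_iy_i)_+=y_i+\theta_i|y_i|$. The zigzag generator of the prior is therefore
$$L=A-S,\qquad A=\sum_i(D_i^*\partial_i-\partial_i^*D_i),\qquad S=\sum_i|y_i|D_i^*D_i . \tag{2}$$
We use $L$ only as an operator on $\mathcal C$; no infinite-volume process is needed. The operator $A$ is antisymmetric, and $S$ multiplies $V_B\theta_B$ by $\omega_B=\sum_{i\in B}|y_i|$.

Let $\mathcal P_m$ be the span of the Wick monomials $\partial_{j_1}^*\cdots\partial_{j_k}^*\theta_B$ with $k+|B|=m$, and let $\mathcal K_m$ be its closure in $L^2$. These spaces are mutually orthogonal. Starred operators raise the degree $m$ by one and unstarred ones lower it by one, so **$A$ preserves the degree**.

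All polynomials below are local. The symbol $C_m$ denotes a constant bounded by $C(m+1)^C$, with $C$ depending only on $H$.

For a symmetric convolution matrix $Q$ of finite range, the operator $\sum_{j,k}Q_{jk}\partial_k^*\partial_j$ is the second quantization of $QH$. It acts on a Wick monomial by replacing one factor $\partial_i^*$ at a time by $\sum_k(QH)_{ik}\partial_k^*$. Its norm on $\mathcal P_m$ is at most $m\sup|\hat Q\hat H|$.

**Lemma 1.** *Let $u$ and $u_j$ be polynomials of degree at most $m$.*

*(i) We have*
$$\sum_j(\|\partial_ju\|^2+\|D_ju\|^2)\le C_m\|u\|^2,\qquad \Big\|\sum_j\partial_j^*u_j\Big\|^2+\Big\|\sum_jD_j^*u_j\Big\|^2\le C_m\sum_j\|u_j\|^2 .$$
*In particular, multiplication by $y_j$ and every partial sum of the series defining $A$ have norm at most $C_m$ on such polynomials.*

*(ii) For $j\ne0$ and $0<\varepsilon\le1$,*
$$\mathbb E\left[\frac{u^2\,\mathbf 1_{|y_0|\le2\varepsilon}}{|y_0|+|y_j|}\right]\le C_m\varepsilon^{1/2}\|u\|^2 .$$

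*Proof.* The first bound in (i) follows by taking $Q=I$ above and noting that $\sum_jD_j^*D_j\theta_B=|B|\theta_B$. The second is its dual.

For (ii), orthonormalize $(y_0,y_j)$. The change of variables is bounded, with bounded inverse, uniformly in $j$. Expand $u$ in the normalized Hermite polynomials $e_k$ of these two variables. Cramér's inequality states that $e_k(z)^2e^{-z^2/2}$ is bounded uniformly in $k$ and $z$. By Cauchy–Schwarz, under the measure $u^2d\mathbb P$ both $y_0$ and $(y_0,y_j)$ have Lebesgue densities bounded by $C_m\|u\|^2$. Splitting at $|y_j|=1$ bounds the expectation by $C_m\varepsilon\log(2/\varepsilon)\|u\|^2$. ∎

### 2.2 The cost of a local function

Let $\mathcal B$ be the space of local functions $b\in L^2$ that do not depend on $\theta_0$ and satisfy
$$\mathbb E[b^2\mathbf 1_{|y_0|\le\eta}]=O(\eta^2)\quad\text{as }\eta\to0 . \tag{3}$$
For such $b$, a dyadic decomposition gives $\mathbb E[b^2/|y_0|]<\infty$.

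**Definition 1 (Cost).** Let $\mathcal V$ be the space of functions that have a representation
$$V=LF+\sum_i\tau_i(\theta_0b_i),\qquad F\in\mathcal C,\quad b_i\in\mathcal B, \tag{4}$$
with finitely many nonzero $b_i$. The *cost* $\|V\|_*$ is defined by
$$\|V\|_*^2=\inf\,\mathbb E\Big[\Big(\sum_ib_i\Big)^2\Big/|y_0|\Big],$$
where the infimum runs over all such representations.

The cost is a seminorm. It vanishes on $L\mathcal C$ and on the differences $\tau_iV-V$ with $V\in\mathcal V$. Let $J=\{j:H_{0j}\neq0\}$, a finite set containing $0$.

**Lemma 2.** *Let $V$ be local, with $V_\emptyset=0$. Suppose that all the $V_B$ and all the ratios $V_{\{i\}}/y_i$ are polynomially bounded. Suppose also that each $B$ with $V_B\ne0$ meets $J$ and has at most $m$ elements. Then $V\in\mathcal V$ and*
$$\|V\|_*^2\le m|J|\sum_B\mathbb E[V_B^2/\omega_B].$$

*Proof.* Take $F=0$ and define $b_i$ by
$$\tau_i(\theta_0b_i)=\sum_{B\ni i}\theta_BV_B\,|y_i|/\omega_B .$$
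Condition (3) is clear for the singletons $B$. For larger $B$ it follows from
$$\int_{-\eta}^{\eta}\int_{\mathbb R}\frac{s^2}{(|s|+|t|)^2}\,dt\,ds=2\eta^2 .$$

For $B'\ni0$, the coefficient of $\theta_{B'}$ in $\theta_0\sum_ib_i$ is $|y_0|\,\omega_{B'}^{-1}\sum_i\tau_{-i}V_{B'+i}$. At most $m|J|$ terms of this sum are nonzero. Orthogonality of the $\theta_{B'}$, Cauchy–Schwarz and translation invariance give
$$\|V\|_*^2\le m|J|\sum_B\sum_{i\in B}\mathbb E\big[|y_i|V_B^2/\omega_B^2\big],$$
which is the claim. ∎

### 2.3 Crossing the set where a rate vanishes

Lemma 2 does not apply to $\theta_0$, by Example 2. We now remove this divergence.

Fix a smooth function $\Gamma_1$ supported in $[-2,2]$ and equal to $z^3/6$ on $[-1,1]$. For $0<\varepsilon\le1$ put
$$\Gamma(z)=\varepsilon^3\Gamma_1(z/\varepsilon),\qquad \zeta_\varepsilon=\Gamma'''(y_0).$$
Then $\zeta_\varepsilon$ is bounded uniformly in $\varepsilon$, equals $1$ for $|y_0|\le\varepsilon$, and vanishes for $|y_0|\ge2\varepsilon$. Moreover
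$$|\Gamma^{(k)}(z)|\le C|z|\,\mathbf 1_{|z|\le2\varepsilon},\qquad k=0,1,2. \tag{5}$$

**Proposition 1 (Thin slabs have small cost).** *Let $u$ be a polynomial of degree at most $m$ that does not depend on $\theta_0$. Then $\theta_0\zeta_\varepsilon u\in\mathcal V$ and*
$$\|\theta_0\zeta_\varepsilon u\|_*\le C_m\varepsilon^{1/4}\|u\| .$$

*Proof.* Let $A'$ be the sum defining $A$ with the term $i=0$ removed, and put
$$r=\sum_{k\ne0}H_{0k}\theta_k,\qquad r^+=\sum_{k\ne0}H_{0k}D_k^* .$$
Then $[A',\partial_0^*]=r^+$, and $r^+$ commutes with $\partial_0^*$. For $F^0,F^1$ independent of $\theta_0$,
$$A(F^0+\theta_0F^1)=(A'F^0-\partial_0^*F^1)+\theta_0(\partial_0F^0+A'F^1). \tag{6}$$

Given $G\in\mathcal C$ independent of $\theta_0$, choose
$$F^0=(\partial_0^*)^2G,\qquad F^1=(\partial_0^*A'+2r^+)G,\qquad F=F^0+\theta_0F^1 .$$
The commutation relations give $A'F^0=\partial_0^*F^1$. Hence
$$AF=\theta_0\big[\partial_0(\partial_0^*)^2+A'\partial_0^*A'+2A'r^+\big]G . \tag{7}$$

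We take $G=\Gamma(y_0)v$ with $v$ a polynomial. The Leibniz rules are
$$\partial_0(\Gamma v)=\Gamma\partial_0v+\sigma^2\Gamma'v,\qquad \partial_0^*(\Gamma v)=\Gamma\partial_0^*v-\sigma^2\Gamma'v,\qquad A'(\Gamma v)=\Gamma A'v+r\Gamma'v .$$
The coefficient of $\Gamma'''$ in (7) is therefore $\theta_0wv$, where
$$w=\sigma^2(\sigma^4-r^2).$$
Since $H$ is symmetric with zero row sums, $r$ has at least two nonzero coefficients. Thus $r^2$ is not constant, and $\mathbb Ew^2>0$. Choose $v=wu_\emptyset/\mathbb Ew^2$. Then
$$F=\sum_{k=0}^2\Gamma^{(k)}(y_0)f_k,\qquad AF=\theta_0\zeta_\varepsilon\frac{w^2}{\mathbb Ew^2}\,u_\emptyset+\theta_0\sum_{k=0}^2\Gamma^{(k)}(y_0)v_k .$$
Here $f_k$ and $v_k$ are polynomials of degree at most $m+C$, and $v_k$ does not depend on $\theta_0$. By Lemma 1(i), their norms are at most $C_m\|u\|$.

Set $\tilde u=u-u_\emptyset w^2/\mathbb Ew^2$, so that $\tilde u_\emptyset=0$. By (2),
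$$\theta_0\zeta_\varepsilon u-LF=\theta_0\zeta_\varepsilon\tilde u-\theta_0\sum_{k=0}^2\Gamma^{(k)}(y_0)v_k+SF .$$
Every set $B$ that occurs on the right either contains $0$ or is a nonempty subset of $J$. We apply Lemma 2 to each of the three terms.

- In the first term, every $B$ contains $0$ and another site. By Lemma 1(ii), its squared cost is at most $C_m\varepsilon^{1/2}\|u\|^2$.
- By (5), the second term has squared cost at most $C_m\varepsilon\|u\|^2$.
- The third has squared cost at most $C_m\sum_B\mathbb E[\omega_BF_B^2]$. By (5) and Lemma 1(i), this is at most $C_m\varepsilon^2\|u\|^2$. ∎

**Remark 3.** The factor $\sigma^4-r^2$ is the product of the two values of $\theta_0(H\theta)_0$. This is the quantity whose sign defines asymptotic flippability in [6]. We only need the product to be nonzero for some velocities of the neighbours.

**Corollary 2.** *For every polynomial $u$ of degree at most $m$, the functions $D_0^*u$ and $\partial_0^*u$ belong to $\mathcal V$ and have cost at most $C_m\|u\|$. In particular $\mathcal P_m\subset\mathcal V$ for $m\ge1$.*

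*Proof.* Write $u=u^0+\theta_0u^1$. Then
$$D_0^*u=\theta_0\zeta_1u^0+\theta_0(1-\zeta_1)u^0 .$$
Proposition 1 handles the first term, and the second is already of the form (4), with cost at most $C\|u\|$.

Next, (6) gives
$$\partial_0^*u=-L(\theta_0u^0)-S(\theta_0u^0)+\theta_0(A'u^0+\partial_0^*u^1).$$
Apply Lemma 2 to the second term and the bound just proved to the third. ∎

## 3. The mobility

Let $\mathcal V'$ be the space of linear functionals on $\mathcal V$ that are bounded for the cost. We shall prove that it is one-dimensional.

Each $\ell\in\mathcal V'$ is translation invariant and vanishes on $L\mathcal C$. For the norm $\mathbb E[b^2/|y_0|]^{1/2}$, the space $\mathcal B$ is dense among the functions independent of $\theta_0$. The Riesz theorem therefore gives a function $q$, independent of $\theta_0$, with
$$\ell(\theta_0b)=\mathbb E[qb]\quad(b\in\mathcal B),\qquad \|\ell\|^2=\mathbb E[|y_0|q^2].$$
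Equality of the norms follows because $\ell(V)=\mathbb E[q\sum_ib_i]$ for every representation (4).

In the next two subsections we normalize $\|\ell\|=1$ and put $\beta=|y_0|q$. Define $q^{(m)},\tilde q^{(m)},\beta^{(m)}\in\mathcal K_m$ by requiring, for $u\in\mathcal P_m$,
$$\mathbb E[q^{(m)}u]=\ell(D_0^*u),\qquad \mathbb E[\tilde q^{(m)}u]=\ell(\partial_0^*u),\qquad \mathbb E[\beta^{(m)}u]=\mathbb E[\beta u].$$
By Corollary 2 and Lemma 1(i), all three exist and have norm at most $C_m$. We do not know that $q$ is integrable, so $q^{(m)}$ cannot simply be defined as a projection of $q$.

### 3.1 Conservation of the degree

**Lemma 3.** *For every $m\ge1$, we have $\mathbb E[\beta^{(m)}q^{(m)}]=0$.*

*Proof.* Let $G\in\mathcal P_{m+1}$. We have $\ell(SG)=\ell(AG)$. By (2) and translation invariance, this reads
$$\mathbb E[\beta^{(m)}D_0\bar G]=\mathbb E[q^{(m)}\partial_0\bar G-\tilde q^{(m)}D_0\bar G]. \tag{8}$$
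It suffices to show that $(q^{(m)},\tilde q^{(m)})$ is an $L^2$ limit of pairs $(D_0\bar G,\partial_0\bar G)$, since the right side of (8) then tends to zero.

For $u,v\in\mathcal P_m$ put
$$G=D_0^*u+\partial_0^*v,\qquad \mathcal R(u,v)=(D_0\bar G,\partial_0\bar G).$$
We have
$$\partial_0\bar G=\sum_j\big(D_j^*\partial_0\tau_ju+\partial_j^*\partial_0\tau_jv+H_{0j}\tau_jv\big),$$
$$D_0\bar G=D_0D_0^*u+\sum_{j\ne0}D_j^*D_0\tau_ju+\sum_j\partial_j^*D_0\tau_jv .$$
By Lemma 1(i), $\mathcal R$ extends to a bounded operator on $\mathcal K_m\times\mathcal K_m$. It is symmetric, because its bilinear form is $\sum_j\mathbb E[G'\tau_jG]$. The closure of its range is thus the orthogonal complement of its kernel, and we must show that $(q^{(m)},\tilde q^{(m)})$ is orthogonal to $\ker\mathcal R$.

For $l\ge1$, let $Q$ be the polynomial in $H$ for which $QH=I-(I-H/\sup\hat H)^l$. Put
$$\mathcal N_l=\sum_jD_j^*D_j+\sum_{j,k}Q_{jk}\partial_k^*\partial_j,\qquad \mathcal T_l=\sum_k(QH)_{0k}\tau_{-k}.$$
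We compute $\ell(\mathcal N_lG)$ in two ways. Shifting each term of $\mathcal N_l$ to the origin gives
$$\mathbb E[q^{(m)}D_0\bar G]+\sum_jQ_{0j}\,\mathbb E[\tilde q^{(m)}\tau_j\partial_0\bar G]. \tag{9}$$
Commuting $\mathcal N_l$ through $D_0^*$ and $\partial_0^*$ gives
$$\mathbb E[q^{(m)}(\mathcal N_l+1)u]+\mathbb E[\tilde q^{(m)}(\mathcal N_l+\mathcal T_l)v]. \tag{10}$$
By continuity, (9) and (10) agree for all $u,v\in\mathcal K_m$. If $(u,v)\in\ker\mathcal R$, then (9) vanishes.

Now let $l\to\infty$. The symbol of $QH$ lies in $[0,1]$ and tends to $1$ away from the origin. Hence $\mathcal N_l\to m$ strongly on $\mathcal K_m$. By the spectral theorem for the shifts, $v-\mathcal T_lv$ tends to the translation invariant part of $v$. This part is $\mathbb Ev$, which is zero since $m\ge1$. So (10) tends to $(m+1)\mathbb E[q^{(m)}u+\tilde q^{(m)}v]$, which must vanish. ∎

### 3.2 The energy identity

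If $q$ and $\beta$ were known to be in $L^2$, we could sum Lemma 3 over $m$. The bound $\mathbb E[|y_0|q^2]<\infty$ is too weak for this. Proposition 1 makes the summation possible along a subsequence of regularizations.

**Proposition 2 (Energy identity).** *Every $\ell\in\mathcal V'$ satisfies*
$$\|\ell\|^2=-\ell(\theta_0)\,\ell(y_0).$$

*Proof.* We may assume $\|\ell\|=1$. Since
$$L\theta_0=-y_0-\theta_0|y_0|, \tag{11}$$
we have $\beta^{(0)}=-\ell(y_0)$. Also $q^{(0)}=\ell(\theta_0)$. For $0<s\le1$, Lemma 3 gives
$$-\ell(\theta_0)\ell(y_0)=\sum_{m\ge0}e^{-sm}\,\mathbb E[q^{(m)}\beta^{(m)}]. \tag{12}$$

Let $y'=e^{-s}y+\sqrt{1-e^{-2s}}\,\tilde y$, where $\tilde y$ is an independent copy of $y$. Obtain $\theta'$ by resampling each $\theta_j$ independently with probability $1-e^{-s}$. The two configurations are exchangeable. The operator $P_sf=\mathbb E[f(y',\theta')\mid y,\theta]$ multiplies $\mathcal K_m$ by $e^{-sm}$. Since $\beta\in L^{3/2}$ and polynomials are dense in $L^3$,
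$$P_s\beta=\sum_me^{-sm}\beta^{(m)},$$
and the series converges in $L^2$.

The function $(1-\zeta_\varepsilon)q$ is in $L^2$, and $\beta^{(m)}$ does not depend on $\theta_0$. Proposition 1, extended to $\mathcal K_m$ by continuity, gives
$$\big|\mathbb E[q^{(m)}\beta^{(m)}]-\mathbb E[(1-\zeta_\varepsilon)q\,\beta^{(m)}]\big|\le C_m\varepsilon^{1/4}.$$
As $C_m$ grows polynomially, $\sum_me^{-sm}C_m\le Cs^{-a}$ for some $a\ge1$. Choose $\varepsilon=s^{8a}$. Put $\xi=|y_0|^{1/2}q$ and $\xi'=\xi(y',\theta')$. Then (12) becomes
$$-\ell(\theta_0)\ell(y_0)=\mathbb E[\rho\,\xi\xi']+O(s),\qquad \rho=(1-\zeta_\varepsilon)\,|y_0'/y_0|^{1/2}.$$

As $s\to0$, $\mathbb E[\xi\xi']\to\mathbb E\xi^2=1$. It remains to show that $\mathbb E[(\rho-1)\xi\xi']\to0$ along some sequence. We treat three contributions, each by Cauchy–Schwarz.

*The region $|y_0|\ge\sqrt s$.* For small $s$ we have $\zeta_\varepsilon=0$ there, so $(\rho-1)^2\le|y_0'-y_0|/|y_0|$. The conditional expectation of this ratio given $(y,\theta)$ is at most $s+C\sqrt s/|y_0|$. On the region considered this is bounded, and it tends to zero pointwise. By dominated convergence,
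$$\mathbb E[(\rho-1)^2\xi^2\mathbf 1_{|y_0|\ge\sqrt s}]\to0 .$$

*The term $-1$ in the region $|y_0|<\sqrt s$.* Here it is enough that $\mathbb E[\xi^2\mathbf 1_{|y_0|<\sqrt s}]\to0$.

*The term $\rho$ in the region $|y_0|<\sqrt s$.* Given $(y',\theta')$, the density of $y_0$ on $[-\sqrt s,\sqrt s]$ is at most $Cs^{-1/2}e^{-c(y_0')^2/s}$. Also $\rho=0$ for $|y_0|\le\varepsilon$, and $\int_\varepsilon^{\sqrt s}dz/z\le C\log(1/s)$. With $\chi(z)=|z|e^{-cz^2}$, we obtain
$$e(s):=\mathbb E\big[\rho^2(\xi')^2\mathbf 1_{|y_0|<\sqrt s}\big]\le C\log(1/s)\,\mathbb E\big[\xi^2\chi(y_0/\sqrt s)\big].$$
The sum $\sum_k\chi(2^kz)$ is bounded uniformly in $z$. Hence $\sum_{k\ge1}e(4^{-k})/k<\infty$. Since the harmonic series diverges, $\liminf_ke(4^{-k})=0$. ∎

### 3.3 The fluctuation–dissipation equation

**Lemma 4.** *Suppose that, for some $c\in\mathbb R$, $F\in\mathcal C$ and finitely many $b_i\in\mathcal B$,*
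$$\theta_0+cy_0+LF=\sum_i\tau_i(\theta_0b_i). \tag{13}$$
*Put $g=D_0\bar F$, $b=\sum_ib_i$ and $\delta^2=\mathbb E[b^2/|y_0|]$. Then*
$$\mathbb Eg=c,\qquad \big|c-\mathbb E[|y_0|g^2]\big|\le\delta\,\mathbb E[|y_0|g^2]^{1/2}.$$

*Proof.* Averaging (13) over $\theta$ gives $cy_0=\sum_j\partial_j^*F_{\{j\}}$. Projecting on the linear functions of $y$ gives $cy_0=\sum_jy_j\,\mathbb EF_{\{j\}}$. The $y_j$ are linearly independent, so $\mathbb Eg=\sum_j\mathbb EF_{\{j\}}=c$.

Next multiply (13) by $\tau_jF$, take expectations and sum over $j$. Only finitely many terms are nonzero. The contributions are as follows.

- The term $\theta_0$ gives $\mathbb Eg=c$.
- The term $y_0$ gives $\sum_j\mathbb E\,\partial_jF=0$, since the rows of $H$ sum to zero.
- The term $AF$ gives zero by antisymmetry, and $SF$ gives $\mathbb E[|y_0|g^2]$.
- The right side gives $\mathbb E[bg]$.

Thus $c-\mathbb E[|y_0|g^2]=\mathbb E[bg]$, and Cauchy–Schwarz concludes. ∎

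**Theorem 2.** *There is a unique $\nu\in\mathbb R$ such that $\|\theta_0+\nu y_0\|_*=0$. It satisfies*
$$\nu=\|\theta_0\|_*^2=\|y_0\|_*^{-2}\ge\frac1{\mathbb E|y_0|}=\sqrt{\pi/2}\;\sigma^{-1}.$$

*Proof.* By Corollary 2, $\theta_0$ and $y_0$ belong to $\mathcal V$. Lemma 4 with $c=-1$ gives $\|\theta_0-y_0\|_*\ge2$, so $\mathcal V'\ne\{0\}$ by the Hahn–Banach theorem. By Proposition 2, the map $\ell\mapsto\ell(y_0)$ is injective on $\mathcal V'$. Hence $\mathcal V'$ is spanned by a single $\ell$, which we take of norm one.

Put $\nu=-\ell(\theta_0)/\ell(y_0)$. By Hahn–Banach again, $\|V\|_*=|\ell(V)|$ for all $V\in\mathcal V$. This proves existence and uniqueness. The two formulas follow from $\ell(\theta_0)\ell(y_0)=-1$. Finally, (11) gives $\|y_0\|_*^2\le\mathbb E|y_0|$. ∎

## 4. Convergence of the process

We return to the torus $\Lambda_N$ and write
$$T=N^{2\alpha},\qquad y=Hx,\qquad \partial_jU_N=y_j+\psi_j .$$
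Let $\mathcal L_N$ be the zigzag generator for $U_N$. On functions of $y$, the derivative $\partial/\partial x_i$ acts as the operator $\partial_i$ of Section 2. Any fixed identity between local functions therefore holds on $\Lambda_N$ for large $N$.

### 4.1 Two estimates

**Lemma 5.** *The following hold under $\mu_N$.*

*(i) The law of $(y,\theta)$ has a uniformly bounded density with respect to the product of $\mathcal N(0,H)$ and the uniform law.*

*(ii) The fields $h^N$ converge in law in $\mathbb H$, and all moments of $\|h^N\|_{\mathbb H}$ are bounded. The mean square $\mathbb H$-norm of the frequencies $|k|>K$ tends to zero as $K\to\infty$, uniformly in $N$.*

*(iii) We have $T\sum_j\psi_j^2\le\|\nabla\Psi(h^N)\|_{L^2}^2$. With $\eta=T^{-1/2}N^{-n/4}$, the event $\Omega=\{\max_j|\psi_j|\le\eta\}$ satisfies $\mu_N(\Omega^c)=O(N^{-k})$ for every $k$.*

*Proof.* Write $h^N=z+\tilde h$, where $z$ is the spatial mean. The law of $(z,\tilde h)$ is proportional to $e^{-\Psi}\,dz\,d\gamma_N$, where $\gamma_N$ is the centred Gaussian law with covariance $\mathcal A_N^{-1}$ on the nonzero modes. The mode variances converge and are bounded by $C|k|^{-2\alpha}$. Since $\sum_{k\neq 0}|k|^{-2\alpha-2s_0}<\infty$, the laws $\gamma_N$ have the properties in (ii).

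By Condition 1, the function $\tilde h\mapsto\int e^{-\Psi(z+\tilde h)}dz$ is positive, bounded and continuous. The normalizing constants therefore have a positive limit. Moreover $\int|z|^ke^{-\Psi(z+\tilde h)}dz\le C(k)(1+\|\tilde h\|_{\mathbb H})^k$. Since $y$ is a function of $\tilde h$, with law $\mathcal N(0,H)$ under $\gamma_N$, statements (i) and (ii) follow.

Let $\Pi_N$ be the projection on the frequencies $|k|_\infty<N/2$. Then
$$T^{1/2}\psi_j=N^{-n/2}\,(\Pi_N\nabla\Psi(h^N))(j/N). \tag{14}$$
Parseval's identity gives the first claim in (iii). The second follows from Condition 1, from (ii), and from the bound $C(\log N)^n$ on the $L^\infty$ operator norm of $\Pi_N$. ∎

The next lemma explains the definition of the cost. Its proof is the forward and backward martingale argument of Lyons and Zheng [16].

**Lemma 6.** *Let $c_j(x,\theta)$ be independent of $\theta_j$. For the stationary process,*
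$$\mathbf E\sup_{t\le t_1}\Big(\int_0^t\sum_j(\theta_jc_j)(Z_s)\,ds\Big)^2\le Ct_1\sum_j\mu_N\Big(\frac{c_j^2}{|\partial_jU_N|}\Big),$$
*where $C$ is universal and $0/0=0$.*

*Proof.* Write $U=U_N$. An admissible stationary path on $[0,t_1]$ has a density, with respect to its starting point and switching times, proportional to
$$e^{-(U(X_0)+U(X_{t_1}))/2}\,\exp\Big(-\frac12\int_0^{t_1}\sum_j|\partial_jU(X_s)|\,ds\Big)\prod_{\text{switches}}|\partial_jU| .$$
This expression, and admissibility, are unchanged when both time and velocities are reversed. So, read backwards, $\Theta_j$ switches at rate $(-\Theta_j\partial_jU)_+$.

Put $a_j=c_j/|\partial_jU|$. Let $\Sigma_t$ be the sum of $\Theta_j(s-)a_j(Z_s)$ over the switches up to time $t$, with $j$ the switched component. The process
$$\Sigma_t-\int_0^t\sum_j\Theta_j(\Theta_j\partial_jU)_+\,a_j\,ds$$
is a martingale. Since $a_j$ is unchanged by a switch of component $j$, the process
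$$-\Sigma_t-\int_0^t\sum_j\Theta_j(-\Theta_j\partial_jU)_+\,a_j\,ds$$
is an increment of a backward martingale. Each martingale has total variance $\frac{t_1}2\sum_j\mu_N(c_j^2/|\partial_jU|)$. The two displayed processes add up to $-\int_0^t\sum_j\Theta_jc_j\,ds$, and Doob's inequality concludes. ∎

### 4.2 Identifying the noise

For a real trigonometric polynomial $\varphi$, define
$$W^N_t(\varphi)=\langle h^N_t-h^N_0,\varphi\rangle+\nu\int_0^t\big(\langle h^N_s,\mathcal A_N\varphi\rangle+\langle\nabla\Psi(h^N_s),\varphi\rangle\big)\,ds . \tag{15}$$

**Proposition 3.** *Under the hypotheses of Theorem 1, $W^N(\varphi)$ converges in law in $C[0,t_0]$ to $\sqrt{2\nu}\,\langle W,\varphi\rangle$. The convergence is joint over finitely many $\varphi$ and with $h^N_0$, and $W$ is independent of $h_0$.*

*Proof.* We estimate all errors for the stationary process. The bound on the initial density transfers the estimates to the given initial law.

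Fix $\delta>0$. By Theorem 2 there are $F\in\mathcal C$ and $b_i\in\mathcal B$ such that
$$\theta_0+\nu y_0+LF=R:=\sum_i\tau_i(\theta_0b_i),\qquad \mathbb E\Big[\Big(\sum_ib_i\Big)^2\Big/|y_0|\Big]\le\delta^2 .$$
We may assume $\mathbb EF=0$. Put $g=D_0\bar F$ and $\nu_\delta=\mathbb E[|y_0|g^2]$. Lemma 4 gives $\mathbb Eg=\nu$, and $\nu_\delta\to\nu$ as $\delta\to0$.

Put $\varphi_j=N^{-n/2}\varphi(j/N)$, and for a local function $V$ write $V[\varphi]=\sum_j\varphi_j\tau_jV$. For large $N$, we have $\langle h^N,\varphi\rangle=T^{-1/2}\sum_j\varphi_jx_j$. The corrected observable
$$K=\langle h^N,\varphi\rangle+T^{-1/2}F[\varphi]$$
therefore satisfies
$$T\mathcal L_NK=-\nu\langle h^N,\mathcal A_N\varphi\rangle+T^{1/2}R[\varphi]+\mathcal D,\qquad \mathcal D=T^{1/2}(\mathcal L_N-L)F[\varphi]. \tag{16}$$
Let $M^N_t=K(Z_{Tt})-K(Z_0)-\int_0^tT\mathcal L_NK(Z_{Ts})\,ds$ be the associated martingale.

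We use two facts repeatedly. First, by finite dependence and Lemma 5(i), if $V$ is centred with a finite second or fourth moment, the same moment of $V[\varphi]$ is bounded in $N$. Second, the quantities $\Delta_j=D_jF[\varphi]$ satisfy
$$|\Delta_j|+N|\Delta_j-\varphi_j\tau_jg|\le N^{-n/2}\tau_jG \tag{17}$$
for a fixed, polynomially bounded local function $G$.

*Step 1: the martingale.* The predictable bracket of $M^N$ is the time integral of
$$4\sum_j(\theta_j(y_j+\psi_j))_+\,\Delta_j^2 .$$
By (17) and Lemma 5(iii), this differs from $4\sum_j\varphi_j^2\,\tau_j\big((\theta_0y_0)_+g^2\big)$ by $o(1)$ in $L^1(\mu_N)$. By finite dependence, the latter sum converges in $L^2(\mu_N)$ to $2\nu_\delta\|\varphi\|_{L^2}^2$. The expected sum of the fourth powers of the jumps of $M^N$ on $[0,t_0]$ is $O(T^{-1})$.

The martingale central limit theorem [10, Theorem 7.1.4] states that square integrable martingales starting from zero converge to Brownian motion if their brackets are continuous and converge in probability to a linear function, and their largest jumps tend to zero in $L^2$. It gives $M^N\Rightarrow\sqrt{2\nu_\delta}\,\langle W,\varphi\rangle$, jointly in $\varphi$ by polarization. The argument also applies after weighting the initial law by a bounded positive continuous function of $h^N_0$. This gives the independence from $h_0$.

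*Step 2: the corrector.* The local functions $F$ and $LF$ are centred. Also $|\mathcal D|\le2T^{1/2}\sum_j|\psi_j\Delta_j|$, which has bounded moments by (17) and Lemma 5. Thus $F[\varphi]$ and $\mathcal L_NF[\varphi]$ have bounded fourth moments.

Dynkin's formula, the Burkholder–Davis–Gundy inequality and (17) now give $\mathbf E\sup_{s\le1}F[\varphi](Z_s)^4=O(1)$. Summing over unit time intervals,
$$\mathbf E\sup_{t\le t_0}\big|T^{-1/2}F[\varphi](Z_{Tt})\big|^4=O(T^{-1}).$$

*Step 3: the remainder.* We have $R[\varphi]=\sum_k\theta_kc_k$, where $c_k=\sum_i\varphi_{k-i}\tau_kb_i$ does not depend on $\theta_k$. Split it as
$$R[\varphi]=\mathbf 1_\Omega\sum_k\theta_kc_k\mathbf 1_{|y_k|>2\eta}+\mathbf 1_\Omega\sum_k\theta_kc_k\mathbf 1_{|y_k|\le2\eta}+\mathbf 1_{\Omega^c}R[\varphi].$$

The second sum has centred, finitely dependent terms. By (3), its $L^2$ norm is $O(\eta)=o(T^{-1/2})$. By Lemma 5(iii), the third term has $L^1$ norm $o(T^{-1/2})$.

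In the first sum we have $|\partial_kU_N|\ge|y_k|/2$, and the indicators do not depend on the velocities. Moreover, by Lemma 5(i),
$$\limsup_N\sum_k\mu_N(c_k^2/|y_k|)\le C\delta^2\|\varphi\|_{L^2}^2 .$$
Applying Lemma 6 with $t_1=Tt_0$, we conclude that
$$\limsup_N\mathbf E\sup_{t\le t_0}\Big|\int_0^tT^{1/2}R[\varphi](Z_{Ts})\,ds\Big|\le C\delta,$$
with $C$ independent of $\delta$.

*Step 4: the likelihood.* Comparing the switching rates of $\mathcal L_N$ and $L$ gives
$$\mathcal D=-2T^{1/2}\sum_j\psi_j\Delta_j\int_0^1\mathbf 1_{\theta_j(y_j+t\psi_j)>0}\,dt .$$
On $\Omega$, the integral equals $\mathbf 1_{\theta_jy_j>0}$ unless $|y_j|\le\eta$.

Put $\tilde g=2g\,\mathbf 1_{\theta_0y_0>0}$. Since $g$ does not depend on $\theta_0$, we have $\mathbb E\tilde g=\mathbb Eg=\nu$. By Cauchy–Schwarz, (17) and Lemma 5, $\mathcal D$ differs by $o(1)$ in $L^1(\mu_N)$ from
$$-T^{1/2}\sum_j\psi_j\varphi_j\tau_j\tilde g=-\nu\langle\nabla\Psi(h^N),\varphi\rangle-\langle\nabla\Psi(h^N),\rho^N\rangle .$$
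Here we used (14), and $\rho^N$ is the trigonometric interpolation of $\varphi(j/N)(\tau_j\tilde g-\nu)$.

The norm $\|\rho^N\|_{L^2}$ has bounded moments, and each Fourier coefficient of $\rho^N$ has second moment $O(N^{-n})$. By Lemma 5(ii) and Condition 1, $\nabla\Psi(h^N)$ is tight in $L^2(\mathbb T)$, with bounded moments. Truncating it to finitely many frequencies shows that the last scalar product tends to zero in $L^1(\mu_N)$.

*Conclusion.* By (16) and Steps 2 to 4,
$$\limsup_N\mathbf E\sup_{t\le t_0}|W^N_t(\varphi)-M^N_t|\le C\delta .$$
The proposition follows from Step 1 on letting $\delta\to0$. ∎

### 4.3 Proofs of the main results

*Proof of Theorem 1.* Take $\nu$ from Theorem 2. The integrand in (15) has bounded second moments, so the integral term is tight in $C[0,t_0]$. By Proposition 3, each Fourier coefficient of $h^N$ is then tight in $C[0,t_0]$. Lemma 5(ii) bounds the high frequencies uniformly in time, so $h^N$ is also tight in $L^2([0,t_0];\mathbb H)$.

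Since $\nabla\Psi$ is Lipschitz, we may pass to the limit in (15) along any convergent subsequence. Every limit point solves (1) when tested against trigonometric polynomials, with $W$ independent of $h_0$.

If $h$ and $h'$ are two such solutions with the same $h_0$ and $W$, solving mode by mode gives
$$h_t-h_t'=-\nu\int_0^te^{-\nu(t-s)(-\Delta)^\alpha}\big(\nabla\Psi(h_s)-\nabla\Psi(h_s')\big)\,ds .$$
The semigroup contracts $\mathbb H$, and $L^2(\mathbb T)$ embeds in $\mathbb H$. Gronwall's lemma gives $h=h'$. Every limit point is therefore the mild solution determined by $(h_0,W)$, and the whole sequence converges. ∎

*Proof of Corollary 1.* Fix a nonzero real trigonometric polynomial $\varphi$ with mean zero. By the proof of Lemma 5, the limiting stationary law of $\langle h^N,\varphi\rangle$ has a density. Let $a$ be its median and $E_N=\{\langle h^N,\varphi\rangle>a\}$, so that $\mu_N(E_N)\to1/2$.

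Start the process from $\mu_N(\,\cdot\mid E_N)$. Theorem 1 applies, and the limit $\langle h_t,\varphi\rangle$ is continuous and starts strictly above $a$. For some small $c>0$ and all large $N$, the process therefore lies in $E_N$ at time $cN^{2\alpha}$ with probability at least $0.9$. Its total variation distance from $\mu_N$ at that time exceeds $1/4$. ∎
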